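# The Value of Games Against Opponents With Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the partial-information games of Raju, Ehlers and Topcu, a fully informed system plays against an environment with $k$ memory states, and possibly neither has a winning strategy. We study the *value* of these games, which exists once each player may draw its strategy at random before the play. For a memoryless environment, comparing the value with a threshold is EXPTIME-complete, and approximating it within an inverse-polynomial error is PSPACE-complete. For an environment with a safety or parity objective, both problems are EXPSPACE-complete when $k=256$ or $k$ is given in unary, and 2EXPSPACE-complete when $k$ is given in binary. All the lower bounds for approximation hold even if the value is promised to be either 1 or exponentially small. We also construct games of size polynomial in $n$ that the system wins surely against every eight-bit environment, but in which it needs $2^n-O(\log n)$ bits of memory to guarantee a win with probability $1/2$.

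## 1 Introduction

Reactive synthesis treats a controller as a winning strategy in a game between a system and its environment. Against an all-powerful environment, such a strategy often does not exist. Raju, Ehlers and Topcu [13] proposed a way to weaken the environment without guessing its goals. It observes only part of the state, and it has only $k$ memory states. The system knows $k$, but must learn everything else during the play.

These games are not determined, and deciding whether the system wins is PSPACE-hard [13]. The hardness proof uses an environment that has placed traps on exactly the moves that the system will leave untried. Such an environment is tailored to one deterministic controller, which is not what one expects of a person who shares a room with a robot. One may therefore hope that the difficulty disappears if the controller randomizes and accepts a small probability of failure.

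We show that it does not. We determine the complexity of the best winning probability that the system can guarantee, which we call the value of the game. Once the environment has a few bits of memory, telling a sure win from an almost certain loss is as hard as computing the value exactly, and provably harder than PSPACE.

### Results, outline and related work.

As in [13], $P$ is the partial-information player (the environment), $F$ is the full-information player (the system), and objectives are stated for $P$. Write $\mathrm{val}_k(G)$ for the value of a game $G$ to $F$. We consider two problems.

- **VAL:** given $G$, $k$ and a rational $\theta$, is $\mathrm{val}_k(G)\ge\theta$?
- **APX:** the same question, under the promise that $\mathrm{val}_k(G)\notin(\theta-\varepsilon,\theta)$, where $1/\varepsilon$ is given in unary.

**Table 1.** The complexity of the value.

| Player $P$ | APX | VAL |
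|---|---|---|
| Memoryless | PSPACE-complete | EXPTIME-complete |
| $k=256$, or $k$ in unary | EXPSPACE-complete | EXPSPACE-complete |
| $k$ in binary | 2EXPSPACE-complete | 2EXPSPACE-complete |

**Theorem 1.** *The upper bounds in Table 1 hold for reachability, safety and parity objectives. The lower bounds hold for safety and parity objectives, and in the first row also for reachability. The reductions to APX produce games whose value is either $1$ or at most $2^{-d}$. Here $d$ is an additional input, in unary for the first two rows and in binary for the third.*

The problem $\mathrm{WIN}_F$ of [13] is the case $\theta=1$ of VAL, so the last two rows apply to it too. For binary $k$, this raises the EXPTIME lower bound stated in [13] to 2EXPSPACE-completeness. For unary $k$, the introduction of [13] asserts membership in PSPACE, while its conclusion leaves the question open. Theorem 1 and the space hierarchy theorem rule it out.

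For memoryless opponents, we use the random table of $P$ as a one-time signature key. Player $F$ can repeat a choice that it has made before, but is unlikely to succeed in forging another one.

For opponents with memory, the table is the secret key of a checker. Player $F$ presents a very long computation, and $P$ compares one-bit fingerprints of successive configurations. Nothing obliges $P$ to be this checker. However, if $P$ reports an error, it must pass an audit. The audit exposes all $k$ memory states, and thereby establishes that $P$ was a correct checker from the start. The same construction gives unconditional lower bounds on the memory and time that $F$ needs (Section 5).

**Related work.** Kupferman, Lustig, Vardi and Yannakakis [8] introduced synthesis against environments of bounded size, with an NP lower bound and a 2EXPTIME upper bound in that size. Raju, Ehlers and Topcu [14] raised the lower bound to PSPACE. These papers, like [13], concern sure winning. Forcing an opponent to exhibit all of its states is an idea from [13, 14], and our audit also draws on conformance testing [10].

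Mixing over automata of bounded size is classical in repeated games [2]. Asta and Avni [1] study opponents taken from an explicit list of memoryless strategies. They prove sure winning NP-complete and give a PSPACE algorithm for mixed strategies. Our Lemma 2 uses the same decomposition by shrinking sets of candidates. Bose, Ibsen-Jensen and Totzke [4] bound the memory of *both* players in unary, and place approximation in the polynomial hierarchy.

The EXPTIME-hardness of succinct matrix games is due to Feigenbaum, Koller and Shor [5]; see also [6]. We also borrow Lamport's signatures [9], memory checking by fingerprints [3], and the small-bias construction of Naor and Naor [11], which rests on isolation [16].

## 2 Definitions

**Arenas.** An arena $\langle V,\Sigma_P,\Sigma_F,\Delta,v_0\rangle$ has states $V=V^{public}\times V^{private}$ and an explicitly given transition function $\Delta:V\times\Sigma_P\times\Sigma_F\to V$. In each round $P$ chooses an action, and then $F$ does.

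We describe arenas by their rules. The arena *shows* $u$ by moving to a state with public component $u$. The action of $P$ in that round is its *answer*. The private component does the bookkeeping. A choice of $F$ that the rules forbid leads to a sink where $F$ loses.

**Strategies.** A $k$-memory strategy of $P$ is a function $h:V^{public}\times M\to\Sigma_P\times M$, where $M=\{1,\dots,k\}$ and the initial memory is 1. These strategies form a set $H_k$ of size $(k|\Sigma_P|)^{k|V^{public}|}$.

A strategy $S$ of $F$ may depend on all past states and actions, and on the current action of $P$. It does not see the memory of $P$. Access to past actions is immaterial for our results, since the private component can record the last one.

**Objectives.** A game is an arena with a reachability, safety or parity objective for $P$. We say that $S$ *beats* $h$ if their play violates this objective. Reachability and safety become parity objectives once the target or unsafe states are made absorbing.

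**Values.** The strategies of $F$ fall into finitely many classes, according to the subset of $H_k$ that they beat. The minimax theorem therefore gives

$$\mathrm{val}_k(G):=\max_{\nu}\min_{h\in H_k}\Pr_{S\sim\nu}[S\text{ beats }h]=\min_{w}\max_{S}\Pr_{h\sim w}[S\text{ beats }h],$$

where $\nu$ and $w$ range over distributions. Player $P$ randomizes only in the initial draw of $h$. The value is 1 exactly when $F$ has a winning strategy, and 0 exactly when $P$ has one.

**Best responses.** Assume a parity objective. A *position* is a triple $\pi=(v,X,\mu)$, where $X\subseteq H_k$ is a nonempty set of candidates and $\mu:X\to M$ gives their current memories. The initial position is $\pi_0=(v_0,H_k,1)$.

Let $X_a$ be the set of candidates that play $a$ at $\pi$. If $X_a\neq\emptyset$, let $\pi[a,b]$ consist of $\Delta(v,a,b)$, $X_a$ and the updated memories. Call $\pi$ *split* if at least two sets $X_a$ are nonempty. A path of positions is *quiet* if it contains no split position, except possibly its last one.

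For weights $w:H_k\to\mathbb R_{\ge0}$, let $B_w(\pi)$ be the largest weight of a subset of $X$ that a single strategy beats from $\pi$.

**Lemma 2.** *If some infinite quiet path from $\pi$ is won by $F$, then $B_w(\pi)=w(X)$. Otherwise*

$$B_w(\pi)=\max_{\pi'}\sum_a\max_b B_w(\pi'[a,b]),$$

*where $\pi'$ ranges over the split positions reachable by quiet paths, $a$ ranges over the actions played at $\pi'$, and $\max\emptyset=0$.*

*Proof.* Against a fixed strategy of $F$, all candidates produce the same play until the first split position. If there is none, the strategy beats all of them or none. After a split, $F$ knows $a$ and treats the sets $X_a$ independently. The finite prefix does not affect a parity objective. ∎

## 3 Memoryless partial-information player

### VAL is in EXPTIME and APX is in PSPACE.

When $k=1$, the candidates are always the extensions of a partial table. So there are only exponentially many relevant positions, and a play has at most $|V^{public}|$ splits.

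**Lemma 3.** *For $k=1$, VAL is in EXPTIME and APX is in PSPACE.*

*Proof.* See the appendix. ∎

### VAL is EXPTIME-hard and APX is PSPACE-hard.

Let $\varphi$ be a CNF formula over $z_1,\dots,z_n$, with each variable owned by one player. In the *formula game*, $P$ secretly fixes all of its variables. Then, for $i=1,\dots,n$, the variable $z_i$ is revealed if $P$ owns it, and chosen by $F$ otherwise. Player $F$ wins if $\varphi$ is true. Let $v(\varphi)$ be the value in mixed strategies. A circuit may be used in place of $\varphi$, by appending variables for its gates and giving them to $F$.

Given $d$, we build a game $G_{\varphi,d}$ with $\Sigma_P=\{0,1\}$. Its public states are:

- an idle state, whose answer is ignored;
- a state $\langle i\rangle$ for each variable $z_i$ of $P$;
- a *block* $(i,b)$ of $d$ states for each variable $z_i$ of $F$ and each $b\in\{0,1\}$;
- a *lottery block* of $d$ states.

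To *predict* a block, $F$ announces a bit before each of its states is shown, and loses as soon as an answer differs from the announced bit. The game has two phases.

1. For $i=1,\dots,n$, if $P$ owns $z_i$, the arena shows $\langle i\rangle$. Otherwise $F$ chooses $b$ and the arena shows the block $(i,b)$. The answers at the states $\langle i\rangle$ and the choices of $F$ form an assignment.
2. Player $F$ either predicts the lottery block, or goes through the clauses and picks a literal "$z_i=b$" in each. If $P$ owns $z_i$, the arena shows $\langle i\rangle$, and $F$ loses unless the answer is $b$. If $F$ owns $z_i$, it must predict the block $(i,b)$.

Player $F$ wins if it completes the second phase. The private component stores only a constant number of indices and bits, so the game has size polynomial in $|\varphi|$ and $d$. Every play reaches a winning or a losing sink, so the objective can be taken to be either safety or reachability.

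**Lemma 4.** $\mathrm{val}_1(G_{\varphi,d})=2^{-d}+(1-2^{-d})\,v(\varphi)$.

*Proof.* ($\ge$) Let $F$ use an optimal mixed strategy of the formula game in the first phase. If the assignment satisfies $\varphi$, it picks true literals. It then wins, because a memoryless opponent repeats its answers. Otherwise it predicts the lottery block with fair coins, and wins with probability $2^{-d}$.

($\le$) Let $P$ draw its answers at the states $\langle i\rangle$ from an optimal distribution of the formula game, and all other answers independently and uniformly. Fix a strategy of $F$. For each setting of the other answers, its first phase is a strategy in the formula game. So $\varphi$ is satisfied with probability at most $v(\varphi)$.

Now condition on a first phase that falsifies $\varphi$. To win, $F$ must predict a block that was not shown in that phase: either the lottery block, or the block of a literal in a false clause. Its first such prediction succeeds with probability $2^{-d}$. ∎

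**Corollary 5.** *For $k=1$, VAL is EXPTIME-hard with $\theta=3/4$. Distinguishing value $1$ from value at most $2^{-d}$, with $d$ in unary, is PSPACE-hard.*

*Proof.* Deciding whether $v(\varphi)\ge1/2$ is EXPTIME-hard, even if all variables of $F$ come first. This is a normal form of the result of [5], and the appendix derives it. Apply Lemma 4 with $d=1$.

Every language in PSPACE has a polynomial-time interactive proof with public coins and perfect completeness [15]. Sequential repetition makes its error at most $2^{-d-1}$. Give the coins to $P$ and the prover's messages to $F$, and let $\varphi$ express acceptance. On positive instances, $v(\varphi)=1$. On negative instances, uniform coins show that $v(\varphi)\le2^{-d-1}$. Apply Lemma 4 with $d+1$. ∎

## 4 Limited-memory partial-information player

### VAL is in EXPSPACE for unary $k$ and in 2EXPSPACE for binary $k$.

**Lemma 6.** *VAL can be decided in space polynomial in $|H_k|$ and the input length.*

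*Proof.* See the appendix. ∎

The matching lower bounds take two steps. We first force $P$ to execute a program with a secret key. We then write a program that checks a computation.

### Player $P$ can be forced to execute a program.

Consider one-bit registers $s_1,\dots,s_m$, a number $0\le\ell<m$, and a finite set $I$ of tags. A *key* is a function $\kappa:I\times\{0,1\}^\ell\to\{0,1\}$. There are two kinds of instruction.

- A *gate* replaces the contents of at most eight named registers by a function of those contents.
- For $i\in I$, the instruction $\mathrm{load}_i$ sets $s_m:=\kappa(i,s_1\dots s_\ell)$.

A *program* $\Pi$ is a finite directed graph whose edges carry instructions. It has a start node, an end node without outgoing edges, and a designated *alarm* register. A *run* is a path from start to end. It is *accepted under $\kappa$* if executing it from the all-zero contents leaves 0 in the alarm register.

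We build a game $G_\Pi$ with $\Sigma_P=\{0,1\}$. Its public states are the gates of $\Pi$, the loads, the $2m$ gates $s_j:=b$, and *queries* $?1,\dots,?m$. For $s\in\{0,1\}^m$, let $W(s)$ be the sequence of $m$ gates that writes $s$ bit by bit. There are three phases.

1. *Run.* The arena shows $W(0^m)$. Then $F$ walks through $\Pi$ from the start node, and the arena shows the instruction on each edge. The answers are ignored.
2. *Verdict.* At the end node, the arena shows the query for the alarm register. If the answer is 0, then $F$ wins.
3. *Audit.* Otherwise $F$ selects tests, one after another, forever. If $P$ fails one, then $F$ wins.

The safety objective of $P$ is to avoid the sink where $F$ wins. The tests are of two types.

- **(a)** Show $W(s)$, then $e$, then $?j$. Here $e$ is empty or any public state, and $j\ne m$ if $e$ is a load. The last answer must be bit $j$ of $e(s)$ if $e$ is a gate, and bit $j$ of $s$ otherwise.
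- **(b)** Show $W(s)$, $\mathrm{load}_i$, $?m$, $(s_j:=b)$, $\mathrm{load}_i$, $?m$, where $j>\ell$. The two queries must receive the same answer.

Player $F$ first chooses all parameters of a test other than $s$. It then chooses $s$ bit by bit while $W(s)$ is shown. The required answer depends on at most eight bits of $s$, and the private component keeps only those. Hence $G_\Pi$ can be built in time polynomial in $|\Pi|$, $|I|$ and $m$.

Set $k=2^m$. Call $h\in H_k$ *faithful with key $\kappa$* if its memory states can be identified with $\{0,1\}^m$ so that:

- each instruction updates the memory as it updates the registers under $\kappa$;
- each query $?j$ is answered by $s_j$ and leaves the memory unchanged.

A faithful strategy passes every test, whatever its current memory. The converse is the point of the audit.

**Lemma 7.** *Let $h\in H_k$ and $\mu\in M$. If $h$ passes each test when that test starts with memory $\mu$, then $h$ is faithful with some key.*

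*Proof.* Define the *name* of a memory state to be the vector of answers that $h$ gives in that state to $?1,\dots,?m$. Let $\mu_s$ be the state reached from $\mu$ on $W(s)$. By the tests (a) with $e$ empty, $\mu_s$ has name $s$. These $2^m$ states are therefore distinct, so they are all the memory states. Identify $\mu_s$ with $s$.

The remaining tests (a) now say that gates act correctly, queries preserve the memory, and $\mathrm{load}_i$ changes at most bit $m$. Let $\lambda(i,s)$ be the bit that it writes there when the memory is $s$.

The tests (b) with $j=m$ show that $\lambda(i,s)$ does not depend on $s_m$. Given this, the tests (b) with $\ell<j<m$ show that it does not depend on $s_j$. So $\lambda$ is a key. ∎

Let $h_\kappa$ be a faithful strategy with key $\kappa$ that answers 0 to every instruction.

**Lemma 8.**

1. *If some run of $\Pi$ is accepted under every key, then $\mathrm{val}_k(G_\Pi)=1$.*
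2. *Against $h_\kappa$, a strategy of $F$ makes a walk in $\Pi$ that does not depend on $\kappa$. It beats $h_\kappa$ only if this walk is a run accepted under $\kappa$.*

*Proof.* (1) Player $F$ follows that run. If the verdict is 0, it wins. Otherwise the actual strategy $h^*$ is not faithful with any key.

Player $F$ then goes through a list of all unfaithful $h\in H_k$. The memory that $h$ would currently have is determined by the public states shown so far. By Lemma 7, some test is failed by $h$ from that memory, and $F$ selects it. At the latest when $h=h^*$, the selected test is failed.

(2) During the first phase all answers are 0, so the walk does not depend on $\kappa$. If the walk never reaches the end node, $P$ is safe. If it is a rejected run, the verdict is 1 and $h_\kappa$ passes every test. ∎

### Eight registers can check a computation.

Let $\mathcal T$ be a nondeterministic finite automaton over $\{0,1\}^2$, let $N\ge1$, and put $L=2^N$. A *row* is a word in $\{0,1\}^L$. A *cycle* of length $T\ge1$ is a sequence of rows $x_0,\dots,x_T$ with $x_0=x_T=0^L$, such that $\mathcal T$ accepts each pair $(x_{t-1},x_t)$, read letter by letter.

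**Lemma 9.** *Deciding whether $(\mathcal T,N)$ has a cycle is EXPSPACE-hard for $N$ in unary, and 2EXPSPACE-hard for $N$ in binary.*

*Proof.* See the appendix. ∎

In the checker below, $F$ presents one pair of rows in each *sweep*. For each *cell*, it presents the $N$-bit address of that cell in $N+1$ *passes*, least significant bit first.

The key bits are $\rho[i]$, $\alpha[j,0]$, $\alpha[j,i]$ and $\beta[j]$, for $1\le i\le N$ and $1\le j\le N+1$. The seven upper-case variables $A,E,E',U,U',R,Z$ are bits, and $A$ is the alarm. The lower-case variables and the control flow do not depend on the key.

```
E, E', U, U' := 0
repeat                                          -- one sweep
  q := the initial state
  repeat                                        -- one cell
    F picks a transition (q1, (b,b'), q2)
    if q1 ≠ q then A := 1
    q := q2;  Z := 1
    for j = 1 .. N+1                            -- one pass
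      R := α[j,0];  c := (1 if j = N+1, else 0)
      for i = 1 .. N
        F picks a bit y
        y' := y ⊕ c;  c := y ∧ c
        R ⊕= α[j,i]·y;  E ⊕= ρ[i]·y;  E' ⊕= ρ[i]·y'
      Z := Z ∧ ¬R
      U ⊕= β[j]·Z·b;  U' ⊕= β[j]·Z·b'
      A := A ∨ E;  E := E';  E' := 0            -- (1)
  until c = 1
  if q is not final then A := 1
  A := A ∨ U;  U := U';  U' := 0                -- (2)
until F stops
A := A ∨ U                                      -- (3)
```

The choices of $F$ *spell* the cycle $x_0,\dots,x_T$ if:

- there are $T$ sweeps, each with cells numbered $0,\dots,L-1$;
- every pass of cell $a$ presents the address $a$;
- the transitions of sweep $t$ form an accepting run of $\mathcal T$ on $(x_{t-1},x_t)$.

**Lemma 10.** *Fix the choices of $F$ in a terminating execution that starts with $A=0$. If they spell a cycle, then $A$ stays $0$ under every key. Otherwise $A$ becomes $1$ with probability at least $3/32$ over a uniformly random key.*

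*Proof.* Let $y_p,y'_p\in\{0,1\}^N$ be the strings of bits $y$ and $y'$ in the $p$-th pass of the execution, and put $y'_0=0^N$. In the last pass of a cell, $y'_p=y_p+1\bmod L$, and the sweep ends exactly when this addition overflows. In the other passes, $y'_p=y_p$.

The bit tested at (1) is the inner product of $\rho$ with $y_p\oplus y'_{p-1}$ modulo 2. If some $y_p$ differs from $y'_{p-1}$, that bit is 1 with probability $1/2$, and we are done. Otherwise (1) never raises the alarm, and all sweeps have the correct cells and addresses.

If the transitions of some sweep do not form an accepting run, the alarm is raised under every key. So assume that they do. Let $r_t$ and $r'_t$ be the rows formed by the bits $b$ and $b'$ in sweep $t$, for $1\le t\le T$, and put $r'_0=0^L$.

For an address $a$, let $Z_j(a)=1$ if
$$\alpha[j',0]+\sum_i\alpha[j',i]\,a_i\equiv0\pmod 2\quad\text{for all }j'\le j,$$
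and let $Z_j(a)=0$ otherwise. Define the linear fingerprint
$$f(r)=\sum_{j=1}^{N+1}\beta[j]\sum_a r(a)\,Z_j(a)\pmod 2.$$
The bit tested at (2) is $f(r_t\oplus r'_{t-1})$, and the bit tested at (3) is $f(r'_T)$. All these arguments are zero exactly when a cycle is spelled, and in that case the alarm is never raised.

Otherwise fix a nonzero argument $r$, with support $D$. Put $j=\lceil\log_2|D|\rceil+1\le N+1$ and $\gamma=|D|2^{-j}\in(1/4,1/2]$. The events $Z_j(a)=1$, for $a\in D$, have probability $2^{-j}$ and are pairwise independent. So exactly one of them occurs with probability at least
$$|D|2^{-j}-|D|(|D|-1)4^{-j}\ge\gamma-\gamma^2\ge3/16.$$
When this happens, the coefficient of $\beta[j]$ in $f(r)$ is 1, and $f(r)=1$ with conditional probability $1/2$. ∎

**Theorem 11.** *From $\mathcal T$, $N\ge1$ and $d\ge2$, one can construct a safety game $G$ and a number $k$ such that $\mathrm{val}_k(G)=1$ if there is a cycle, and $\mathrm{val}_k(G)\le2^{-d}$ otherwise. This can be done*

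1. *with $k=256$, in time polynomial in $|\mathcal T|$, $N$ and $d$;*
2. *with $\log k=O(\log(Nd))$, in time polynomial in $|\mathcal T|$, $\log N$ and $\log d$.*

*Proof.* Execute the checker $8d$ times in succession, with separate key bits for each repetition, and never reset $A$. We turn this procedure into a program $\Pi$ in two ways.

(1) A node records the program location, the repetition number and the lower-case variables. Take $\ell=0$, and let the tags be the names of the key bits. The registers are the seven upper-case variables and an eighth one that receives loads. Every assignment to an upper-case variable uses at most one key bit, so it takes at most one load and one gate. All other steps carry the identity gate. Thus $m=8$.

(2) Remove $i$, $j$ and the repetition number from the nodes, and keep them in registers in binary. Use a single tag. Before each load, write the name of the required key bit into the first $\ell=O(\log(Nd))$ registers. Counters can be copied, incremented and compared with constants by short sequences of gates, using a constant number of scratch registers. So $m=O(\log(Nd))$.

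Where the procedure depends on a comparison of a counter, the graph has one branch for each outcome. Each branch begins with gates that set $A:=1$ if its outcome is the wrong one. The counters do not depend on the key, so a run that takes a wrong branch is rejected under every key. The other runs are exactly the executions of the procedure.

In both cases take $G=G_\Pi$ and $k=2^m$. If there is a cycle, the run that spells it in every repetition is accepted under every key. Lemma 8(1) gives value 1.

On the other hand, the repetitions use independent key bits, so Lemma 10 gives:

> (∗) A run in which no repetition spells a cycle is accepted with probability at most $(29/32)^{8d}\le2^{-d}$ over a uniformly random key.

If there is no cycle, let $P$ play $h_\kappa$ with $\kappa$ uniform. By Lemma 8(2) and (∗), every strategy of $F$ wins with probability at most $2^{-d}$. ∎

Lemmas 6 and 9 and Theorem 11 give the last two rows of Table 1. Together with Section 3, this proves Theorem 1.

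**Remark.** For binary $k$, the type of objective matters. Suppose that $P$ has a reachability objective and $k\ge|V|$. If $F$ wins the perfect-information game, then $\mathrm{val}_k=1$. Otherwise each strategy of $F$ loses to some sequence of fewer than $|V|$ actions, which $P$ can play by counting rounds. So for reachability, $\mathrm{WIN}_F$ is unchanged if $k$ is capped at $|V|$, and it lies in EXPSPACE by Lemma 6. For safety it is 2EXPSPACE-complete.

## 5 Lower bound on memory for the full-information player

The prime-remainder game of [13] bounds the memory of $P$ from below. Here we do the same for $F$, even if it randomizes and is allowed to lose half of the time. A *randomized strategy with $\sigma$ memory states* draws its action and next memory from a distribution that depends on its memory, the current state and the current action of $P$.

### The counter game.

Let $\mathcal T$ be the two-state automaton that accepts $(x,x')$ exactly when $x'=x+1\bmod 2^L$, reading the least significant bit first. A cycle exists, and the length of every cycle is a multiple of $2^L$. Let $(G,k)$ be given by either construction of Theorem 11.

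**Analysis of the counter game.**

**Theorem 12.** *Player $F$ has a strategy that beats all of $H_k$. However:*

1. *For every randomized strategy of $F$, there is an $h\in H_k$ against which it wins within $2^L$ rounds with probability at most $2^{-d}$.*
2. *For every randomized strategy with $\sigma$ memory states, there is an $h\in H_k$ that it beats with probability at most $2^{-d}+8d\,\sigma|V|\,2^{-L}$.*

*Proof.* The first assertion follows from Theorem 11. For the others, let $P$ play $h_\kappa$ with $\kappa$ uniform. It suffices to bound the average winning probability.

(1) Spelling a cycle takes more than $2^L$ rounds, so (∗) applies.

(2) During the first phase all answers are 0. The memory of $F$ and the state of the game therefore form a Markov chain that is independent of $\kappa$ and has at most $\sigma|V|$ states. Starts of sweeps and ends of repetitions are nodes of $\Pi$, so they can be read from the state of the chain.

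Fix one of the first $8d$ repetitions. Let $p$ be the probability that it is completed with a number of sweeps divisible by $2^L$. For a chain state $z$ that starts a sweep, and for $0\le t<2^L$, let $p(z,t)$ be the probability that, from $z$, the current repetition is completed after a number of sweeps congruent to $-t$ modulo $2^L$.

A repetition counted by $p$ has a sweep numbered $t+1$. The strong Markov property at the start of that sweep gives $p\le\sum_z p(z,t)$. For fixed $z$, the events that define $p(z,t)$ are disjoint, so $\sum_t p(z,t)\le1$. Summing over $t$ yields $2^Lp\le\sigma|V|$.

Thus some repetition spells a cycle with probability at most $8d\,\sigma|V|\,2^{-L}$. In all other cases (∗) applies. ∎

**Corollary 13.** *For every $n$ there are two safety games of size polynomial in $n$ with the following properties.*

1. *In the first, $F$ wins surely against opponents with eight bits of memory. To guarantee a win with probability $1/2$, it needs $2^n-O(\log n)$ bits of memory and more than $2^{2^n}$ rounds.*
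2. *In the second, $F$ wins surely against opponents with $m$ bits of memory, for a certain $m=O(n)$. To guarantee a win with probability $1/2$, it needs $2^{2^n}-O(\log n)$ bits of memory and more than $2^{2^{2^n}}$ rounds.*

*Proof.* Take $d=2$. By Theorem 12, probability $1/2$ requires more than $2^L$ rounds and $\sigma\ge2^L/(64|V|)$. Use the first construction with $N=n$, and the second with $N=2^n$. ∎

## 6 Conclusion

Randomization gives games against limited-memory opponents a value, but it does not lower their worst-case complexity. Against a memoryless opponent, approximation is as hard as sure winning, and the exact value is EXPTIME-complete. Against an eight-bit opponent with a safety objective, even the coarsest approximation requires exponential space, and the controller itself may need exponentially many bits.

We have not tried to minimize the constant 256. We leave open the complexity of the value for $2\le k<256$, and for opponents that have both memory and a reachability objective.

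## A Proofs

**Proof of Lemma 3.** The value is the minimum of $B_w(\pi_0)$ over distributions $w$. Introduce a nonnegative variable for each $w(h)$, for each $B_w(\pi)$ with $\pi$ reachable, and for each inner maximum in Lemma 2. Replace each maximum by lower bounds on its variable. By induction on $|X|$, the least solution for fixed $w$ is the true one. Minimizing the variable of $\pi_0$ is therefore a linear program of exponential size. This puts VAL in EXPTIME.

For APX we use multiplicative weights [7]. Let $\delta\le\min(\varepsilon/3,1/2)$ be the reciprocal of a polynomially bounded integer. Let $T\ge\delta^{-2}\ln|H_1|$ be a polynomially bounded positive integer. Start with $w_1\equiv1$. Let $S_t$ be the best response to $w_t$ given by Lemma 2, with ties broken lexicographically. Put $w_{t+1}(h)=(1-\delta)w_t(h)$ if $S_t$ beats $h$, and $w_{t+1}(h)=w_t(h)$ otherwise. Define
$$v=\min_{t\le T}B_{w_t}(\pi_0)/w_t(H_1).$$
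Clearly $v\ge\mathrm{val}_1(G)$.

Each update multiplies the total weight by at most $e^{-\delta v}$. If $n_h$ of the strategies $S_1,\dots,S_T$ beat $h$, then
$$(1-\delta)^{n_h}\le|H_1|\,e^{-\delta vT}.$$
Since $-\ln(1-\delta)\le\delta/(1-\delta)$, we get $n_h/T\ge(1-\delta)(v-\delta)\ge v-2\delta$. The uniform mixture of the $S_t$ thus shows that $\mathrm{val}_1(G)\ge v-2\delta$. So comparing $v$ with $\theta$ solves APX.

All weights, and their sums, have polynomially many bits. Given a subroutine for $w_t$, the recursion of Lemma 2 runs in polynomial space, since its depth is at most $|V^{public}|$. Following its maximizing choices along the answers of $h$ decides whether $S_t$ beats $h$. Each of the $T$ nested levels therefore adds a fixed polynomial amount of space. ∎

**The normal form used in Corollary 5.** Evaluating a succinctly described circuit of constants and NAND gates is EXPTIME-complete [12, Chapter 20]. Take nonnegative unknowns $x_*$ and $x_g$, one for each gate $g$, with sum 1. Impose:

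- $x_g\le x_*$ for every gate;
- $x_g\le0$ for each constant 0;
- $x_g\ge x_*$ for each constant 1 and for the output gate;
- $x_g\ge x_*-x_{g'}$, $\;x_g\ge x_*-x_{g''}$ and $x_g\le2x_*-x_{g'}-x_{g''}$ whenever $g=\mathrm{NAND}(g',g'')$.

Every solution has $x_*>0$. By induction, $x_g/x_*$ is the value of $g$. So the system is feasible exactly when the output is 1.

Write the inequalities as $Qx\ge0$. The entries of $Q$ lie in $\{-2,\dots,2\}$ and are computable in polynomial time. Index rows and columns by bit strings, duplicating a row or column for unused strings. Feasibility says that the matrix game $Q$, in which $F$ picks a column and $P$ picks a row, has value $\mathrm{val}(Q)\ge0$.

Let each player also pick a number in $\{0,1,2,3\}$, and let $F$ win if their sum modulo 4 is less than the selected entry plus 2. Either player can make this sum uniform and independent of the entry. With the variables of $F$ placed first, we obtain a formula game of value $(\mathrm{val}(Q)+2)/4$. ∎

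**Proof of Lemma 6.** A nonempty set $X\subseteq H_k$ is beaten by a single strategy exactly when $B_w(v_0,X,1)=|X|$ for $w\equiv1$. A position has size polynomial in $|H_k|$ and $\log|V|$. Quiet paths, and quiet lassos won by $F$, can be guessed one position at a time, and Savitch's theorem removes the guessing. The recursion of Lemma 2 has depth at most $|H_k|$. So this test fits in the stated space.

An optimal mixture for $F$ is a solution of a linear program with one variable for each such set, and one for the value. Apart from nonnegativity, the program has $|H_k|+1$ constraints, with coefficients $0$ and $\pm1$. A basic optimal solution uses at most $|H_k|+1$ sets, and its probabilities have bit length polynomial in $|H_k|$. We enumerate all mixtures of this size, test their sets, and check whether every $h$ is covered with probability at least $\theta$. ∎

**Proof of Lemma 9.** Take a deterministic one-tape machine that uses at most $2^{N'}$ cells on its input. Encode each cell, including the control state if the head is there, by a nonzero block of $2^c$ bits, where $c$ is a constant. Put $N=N'+c$.

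An automaton of size polynomial in the input can accept the following pairs of rows: $0^L$ and the initial configuration; a configuration and its successor; an accepting configuration and $0^L$. A cycle then exists exactly when the machine accepts. For EXPSPACE, $N$ is polynomial in the input length. For 2EXPSPACE, it has polynomially many bits. ∎
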